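# The Approximability of Source Detection in Load Sharing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Load sharing models describe how healthcare associated infections (HAIs) spread through pathogen exchanged on a temporal contact network. Jang et al. (2023) posed three source detection problems for these models. The first minimizes the expected number of misclassified people, and they showed it hard to approximate within $2^{\log^{1-\varepsilon}N}$ on $N$ nodes. For the other two they gave guarantees that depend on curvature. We study how far these results can be improved.

With the truncated linear dose response and seven time stamps, the first problem has no $2^{N^c}$-approximation for any constant $c$ unless P = NP. An NP oracle brings the factor down to $(1+\varepsilon)N$, but not to $N^{1-\varepsilon}$ unless the polynomial hierarchy collapses. With the exponential dose response, a $2^{N^{1-\varepsilon}}$-approximation would yield an approximation scheme for counting independent sets in bipartite graphs. These lower bounds use instances whose optimum is exponentially small.

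For the other two problems we find the exact thresholds, assuming P ≠ NP, access to function values, and a fixed curvature bound $\kappa\in(0,1)$. The threshold is $1-\kappa$ for the ratio problem. It is $1-e^{-b(1-\kappa)}$ for the budgeted problem with a fixed number of budgets, each of which may be exceeded by a factor $b\ge1$.

## Introduction

When a hospital detects a cluster of HAIs, it wants to know who introduced the pathogen. Jang et al. (2023) studied this question in the *load sharing* model, where people and surfaces carry pathogen and a person's chance of infection is a concave function of their load. For a source set $S$, let $g(S)$ be the expected number of observed cases that become infected, and let $f(S)$ be the expected number of other people who do. A good explanation has large $g$ and small $f$.

Jang et al. proved that $f$ and $g$ are monotone and submodular, and combined them in three ways. SD±PSC minimizes the expected number of errors, SD±KNAP maximizes $g$ under budgets on false positives, and SD±RATIO maximizes a ratio. They gave a lower bound for the first problem and algorithms for the other two, with no matching bounds.

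Their lower bound is of the size known for deterministic positive-negative set cover (Miettinen 2008), which has a polynomial approximation ratio. Submodularity might suggest that the stochastic problem is no worse. We show that it is far worse. Submodularity controls the probability that a patient is infected, but the probability that a patient *escapes* infection can encode a whole satisfiability problem.

Our contributions are as follows.

- **Exponential inapproximability:** With the truncated linear dose response, SD±PSC is NP-hard to approximate within $2^{N^c}$ for every constant $c$ (Theorem 1). With the exponential dose response, factor $2^{N^{1-\varepsilon}}$ is as hard as approximately counting bipartite independent sets (Theorem 4). Both results hold with seven time stamps.
- **A tight bound for algorithms with an NP oracle:** With the truncated linear dose response, such an oracle allows factor $(1+\varepsilon)N$, while factor $N^{1-\varepsilon}$ is $\Sigma_2^p$-hard (Theorems 2 and 3). So, unless the polynomial hierarchy collapses, polynomially many calls to a SAT or integer programming solver can do little better than ranking the sources one at a time.
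- **Exact curvature thresholds:** Given function values and a fixed curvature bound $\kappa\in(0,1)$, the optimal ratio for SD±KNAP with a fixed observation window length is $1-e^{-(1-\kappa)}$. We also give the full trade-off with budget violation (Theorem 5). For SD±RATIO, the best single source achieves $1-\kappa$, and beating it is NP-hard (Theorem 6). These results hold for both dose responses.

The instances behind Theorems 1, 2 and 4 have parameters with polynomially many bits and an exponentially small optimum. Theorem 3(b) shows that hardness as strong as Theorem 1 requires a superpolynomially small optimum. Theorems 5 and 6 need no such instances. All proofs are in the Technical Appendix.

## Background

### Load sharing model

A temporal network has people $P_t$, locations, and undirected contacts $E_t$ at times $t=0,\dots,T-1$. Let $N$ be the total number of nodes. Loads evolve by

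$$L_y(t+1)=\Big(1-d-\sum_{x:\{x,y\}\in E_t}\rho_{y,x}\Big)L_y(t)+\sum_{x:\{x,y\}\in E_t}\rho_{x,y}L_x(t)+q\,I_y(t+1).$$

The die-off rate $d$ and the transfer fractions $\rho_{x,y}$ lie in $(0,1)$, and the coefficient of $L_y(t)$ must be nonnegative. Given the past, the infection indicators $I_y(t+1)$ are independent. They equal 1 with probability $\phi(\pi L_y(t))$ for people and are 0 for locations. Jang et al. name two dose responses:

- *truncated linear*, $\phi(u)=\min(u,1)$;
- *exponential*, $\phi(u)=1-e^{-u}$.

Sources are chosen among the people present during $[0,\tau_1]$. We give each source initial load $q$ and all other nodes initial load 0. People may be admitted and discharged. Let $\alpha(v,S)$ be the probability that $v$ is infected at some time in the observation window $[\tau_2,T-1]$. Let $Pos$ be the observed cases and $Neg$ the other people, and put

$$g(S)=\sum_{v\in Pos}\alpha(v,S),\qquad f(S)=\sum_{v\in Neg}\alpha(v,S).$$

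Let $f_t(S)$ be the expected number of false positives at time $t$. These functions vanish on $\emptyset$ and are monotone and submodular (Jang et al. 2023, Theorem 2).

All parameters are rational numbers given in binary, and $|\mathcal I|$ denotes the input length. Our hard instances have $\tau_1=0$, $\tau_2=T-1$, $d=1/2$ and $q=1$.

## Problem Formulations

### Intractability of the natural formulation

> **SD±PSC.** Find a source set $S$ minimizing $\mathrm{cost}(S)=|Pos|-g(S)+f(S)$.

Write OPT for the minimum. Theorem 1 of Jang et al. excludes factor $2^{\log^{1-\varepsilon}N}$ unless NP has quasi-polynomial algorithms, already for $T=3$. Four more time stamps give the following.

**Theorem 1.** *Fix an integer $c\ge1$. With the truncated linear dose response, SD±PSC has no polynomial-time $2^{N^c}$-approximation unless P = NP. This holds even if $T=7$, all nodes are present throughout, and $|Neg|=1$. The same is true of the factor $2^{|\mathcal I|^{1-\varepsilon}}$, for every $\varepsilon>0$.*

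Theorem 1 exploits the difficulty of comparing two given explanations. An NP oracle removes that difficulty, but choosing among many explanations remains hard.

**Theorem 2.** *Fix $\varepsilon>0$. Under the restrictions of Theorem 1, it is $\Sigma_2^p$-hard to approximate OPT within $N^{1-\varepsilon}$. No randomized polynomial-time algorithm with an NP oracle finds an $N^{1-\varepsilon}$-approximate source set unless the polynomial hierarchy collapses.*

Simple algorithms nearly match both bounds.

**Theorem 3.** *With the truncated linear dose response, a source set of the following cost can be found in time polynomial in $|\mathcal I|$ and $1/\varepsilon$:*

*(a) at most $(1+\varepsilon)N\cdot\mathrm{OPT}$, by a randomized algorithm with an NP oracle;*

*(b) at most $N\cdot \mathrm{OPT}+\varepsilon$, by a randomized algorithm;*

*(c) at most $2^{|\mathcal I|^{O(1)}}\cdot\mathrm{OPT}$, by a deterministic algorithm.*

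For the exponential dose response our evidence comes from #BIS, the problem of counting independent sets in a bipartite graph (Dyer et al. 2004). It is conjectured to have no fully polynomial randomized approximation scheme (FPRAS).

**Theorem 4.** *Fix $\varepsilon>0$. With the exponential dose response and $T=7$, SD±PSC has no randomized polynomial-time $2^{N^{1-\varepsilon}}$-approximation unless #BIS has an FPRAS.*

### Two surrogate formulations

> **SD±KNAP.** Maximize $g(S)$ subject to $f_t(S)\le k_t$ for the $m=T-\tau_2$ times $t$ in the observation window.

> **SD±RATIO.** Maximize $g(S)/f'(S)$, where $f'=\sum_t\gamma_tf_t$ for given penalties $\gamma_t>0$.

Write $f(v\mid X)=f(X\cup\{v\})-f(X)$. The *curvature* of $f$ at $X$ is

$$\kappa_f(X)=1-\min_{v\in X:\,f(v)>0}\frac{f(v\mid X\setminus\{v\})}{f(v)}.$$

The *total curvature* is its value at the set of all candidate sources, and it bounds every $\kappa_f(X)$ from above.

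As in the analysis of Jang et al., our algorithms for these two problems are given the values of $g$ and $f_t$. Our hard instances have explicit formulas for these values, so this access does not affect the lower bounds.

## Methods

### Escape probabilities encode formulas

A *layered network* has layers $V_0,V_1,V_2$ and $V_3=\{v^+\}$, with weights $w_{xy}\ge0$ from each layer to the next. Start from an active set $A_0\subseteq V_0$. Given $A_{j-1}$, each $y\in V_j$ joins $A_j$ independently with probability $\phi\big(\sum_{x\in A_{j-1}}w_{xy}\big)$. Let $\mathrm{esc}(A_0)$ be the probability that $v^+$ stays inactive.

The first lemma turns this escape probability, plus a price for each source, into the objective of SD±PSC.

**Lemma 1.** *Take a layered network with rational weights in $[0,H]$, where $H\ge1$ is an integer, and rational prices $\eta_x\in[0,1]$ for $x\in V_0$. In polynomial time one can build an SD±PSC instance with $T=7$ and $N=\sum_j|V_j|+4$ nodes, all present throughout. Its people are the nodes of the network together with $s^*$ and $v^-$, and $Neg=\{v^-\}$.*

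*Let $\mathrm{err}=0$ for the truncated linear response and $\mathrm{err}=6Ne^{-H}$ for the exponential one, and put*

$$c(S)=\mathrm{esc}(S\cap V_0)+\phi\Big(\sum_{x\in S\cap V_0}\eta_x\Big).$$

*(a) If $S\not\subseteq V_0\cup\{s^*\}$, then $\mathrm{cost}(S)\ge1-\mathrm{err}$.*

*(b) Otherwise $\mathrm{cost}(S)\ge c(S)-\mathrm{err}$. If in addition $s^*\in S$, then $\mathrm{cost}(S)\le c(S)+\mathrm{err}$.*

Under the truncated linear response, consider a patient who gets a third of the saturating dose from each of three contacts. This patient can escape only if some contact is uninfected, so the patient acts as a clause.

Let $\psi$ be a CNF formula with at most three literals per clause. Its *size* $M$ is its number of variables plus its number of clauses. Some of its variables $y_1,\dots,y_n$ are called *guards*. A set $J\subseteq[n]$ *blocks* $\psi$ if no satisfying assignment has $y_i=1$ for all $i\in J$.

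**Lemma 2.** *Let $\psi$ have $r$ variables and size $M$. Let $R\ge1$ be an integer and $\eta\in(0,1]$ a rational, and put $\delta=24^{-M}/R$ and $\lambda=\delta^r6^{-M}$. In polynomial time one can build an instance satisfying the restrictions of Theorem 1, with $N\le4M+6$ independent of $R$ and $\eta$. It has people $s_1,\dots,s_n$ such that, writing $J(S)=\{i:s_i\in S\}$:*

*(a) every $S$ has $\mathrm{cost}(S)\ge\min(1,\eta|J(S)|)$;*

*(b) if $J(S)$ does not block $\psi$, then $\mathrm{cost}(S)\ge\lambda$;*

*(c) if $J$ blocks $\psi$, then $\mathrm{OPT}\le\eta|J|+\lambda/R$.*

One guard suffices for Theorem 1. For Theorem 2 we use the hardness of finding a small blocking set. This is the shortest implicant core problem in CNF form, whose inapproximability is due to Umans (1999) and Ta-Shma, Umans, and Zuckerman (2007). We include a short proof of the version we need.

**Lemma 3.** *Fix $\varepsilon>0$. Given $\psi$ and integers $k$ and $G\ge M^{1-\varepsilon}$, it is $\Sigma_2^p$-hard to distinguish the case where some set of size at most $k$ blocks $\psi$ from the case where no set of size at most $kG$ does.*

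### The threshold for SD±KNAP

Call $S$ a *$(\beta,b)$-approximation* if $f_t(S)\le bk_t$ for all $t$ and $g(S)\ge\beta g(S^*)$. Here $S^*$ is optimal for the original budgets.

**Theorem 5.** *Fix $\kappa\in(0,1)$, $b\ge1$, $m\ge1$ and $\varepsilon>0$, and use either dose response.*

*(a) Given function values, a $(1-e^{-b(1-\kappa)}-\varepsilon,\ b)$-approximation can be found in polynomial time whenever $\kappa_{f_t}(S^*)\le\kappa$ for all $t$.*

*(b) Finding a $(1-e^{-b(1-\kappa)}+\varepsilon,\ b)$-approximation is NP-hard, even with $T=4$, one budget, and total curvature at most $\kappa$.*

Theorem 3 of Jang et al. obtains ratio $1/(2(em+1))$ against an optimum whose budgets are reduced by a factor. That factor tends to $1-\kappa$ as the largest feasible set grows, which corresponds to $b=1/(1-\kappa)$ here. At this point the optimal ratio is $1-1/e$ for every fixed $m$.

### The threshold for SD±RATIO

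**Theorem 6.** *Use either dose response.*

*(a) If $S^*$ is optimal, the best single source is a $(1-\kappa_{f'}(S^*))$-approximation.*

*(b) For fixed $\kappa\in(0,1)$ and $\varepsilon>0$, finding a $(1-\kappa+\varepsilon)$-approximation is NP-hard, even with $T=4$ and total curvature at most $\kappa$.*

Part (a) is elementary, and guarantees of this form appear in Qian et al. (2017). It already exceeds the ratio $1-e^{-(1-\kappa_{f'}(S^*))}$ in Theorem 4 of Jang et al. Part (b) shows that searching over sets of several sources cannot improve the guarantee as a function of curvature.

## Related Works

**Source Detection:** Lappas et al. (2010) introduced the expected error objective for the independent cascade model. Bulteau et al. (2017) corrected parts of that analysis. They showed that evaluating the objective is #P-hard and that zero-cost instances are easy. Nguyen et al. (2016) proved a $2^{\log^{1-\varepsilon}N}$ lower bound for a related problem by reduction from red-blue set cover. That deterministic problem has an $\tilde O(n^{1/3})$-approximation on $n$ sets, and is hard within $n^{1/4-\varepsilon}$, up to logarithms, under a dense-versus-random conjecture (Chlamtáč, Makarychev, and Vakilian 2023). Such reductions therefore cannot reach the factors in Theorems 1 and 2.

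**Network Reliability:** Feng and Guo (2024) showed that the probability of *not* reaching a target in a random acyclic network is #BIS-hard to approximate. Theorem 4 adapts this idea and amplifies it into a gap for optimization. Concentrating a distribution on extremal configurations, as in Lemma 2, is a standard device in approximate counting (Dyer et al. 2004).

**Submodular Optimization:** Iyer and Bilmes (2013) proved value-oracle lower bounds for submodular knapsack constraints in which $1-\kappa$ appears. Those bounds hide a random set from the algorithm, so they do not apply to an explicitly given network. Padmanabhan et al. (2023) gave curvature-dependent greedy guarantees for one constraint. Our algorithm for Theorem 5(a) combines the enumeration of Kulik, Shachnai, and Tamir (2009) with multiplicative updates (Azar and Gamzu 2012). Theorem 5(b) uses the partition gadget of Feige (1998).

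## Conclusion

With the truncated linear dose response, minimizing expected error is exponentially inapproximable unless P = NP. With an NP oracle its approximability is $N^{1-o(1)}$, unless the polynomial hierarchy collapses. The two surrogate problems have exact curvature thresholds. We have not determined the best ratio for SD±PSC when $T=3$ or when $\mathrm{OPT}\ge1$, and we have not extended Theorem 2 to the exponential dose response.

## Technical Appendix

### Proof of Lemma 1

Add two locations $o_1,o_3$ and set $\pi=2NH$. A *contact of weight $w>0$ from $x$ to $y$* is an edge with $\rho_{x,y}=w/\pi$ and $\rho_{y,x}=1/(2N)$. Contacts of weight zero are omitted. A person $y$ *washes at* $o$ through an edge with $\rho_{y,o}=1/2$ and $\rho_{o,y}=1/(2N)$. The schedule is as follows.

| Time | Edges |
|---|---|
| 0 | Weights $w_{xy}$ from $V_0$ to $V_1$; weight $\eta_x$ from each $x\in V_0$ to $v^-$; weight $H$ from each node of $V_1\cup V_2\cup V_3$ to $v^-$ |
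| 1 | $V_1\cup\{v^-\}$ wash at $o_1$ |
| 2 | Weights $w_{xy}$ from $V_1$ to $V_2$ |
| 3 | $V_2$ wash at $o_3$ |
| 4 | Weights $w_{xv^+}$ from $V_2$ to $v^+$; weight $H$ from $s^*$ to every other person except $v^+$ and $v^-$ |

There are no edges at times 5 and 6. Each pair meets at most once, and each node's outgoing fractions sum to at most $1/2=1-d$ at each time. So the instance is valid.

Call a load *large* if it is at least $H/\pi$. A person with a large load is infected at the next step except with probability $1-\phi(H)$, which is $0$ or $e^{-H}$. An infected person has load at least 1, which is again large. Thus a person who ever has a large load before time 6 is infected at time 6, except with probability at most $6(1-\phi(H))$.

For (a), the set $S$ contains $v^-$ or a node of $V_1\cup V_2\cup V_3$. In both cases $v^-$ has a large load by time 1, so $\alpha(v^-,S)\ge1-\mathrm{err}$.

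For (b), let $S\subseteq V_0\cup\{s^*\}$ and $A_0=S\cap V_0$. Each $y\in V_1$ has load 0 at time 0, so

$$\pi L_y(1)=\sum_{x\in A_0}w_{xy}.$$

Hence the set $A_1$ of members of $V_1$ infected at time 2 has the law prescribed by the layered network. Washing and die-off remove all old load, and $o_1$ is clean at time 1. So $L_y(2)=I_y(2)$ exactly.

The nodes of $V_2$ have load 0 through time 2, and the same argument gives $A_2$ at time 4. Finally, $v^+$ has load 0 through time 4 and $\pi L_{v^+}(5)=\sum_{x\in A_2}w_{xv^+}$. Therefore $1-\alpha(v^+,S)=\mathrm{esc}(A_0)$.

Similarly, $L_{v^-}(2)=I_{v^-}(2)$, and this equals 1 with probability $\phi(\sum_{x\in A_0}\eta_x)$. After washing, $v^-$ has no contacts. It stays clean if $I_{v^-}(2)=0$, and otherwise it has a large load. This proves the lower bound.

If $s^*\in S$, then $s^*$ stays infected and gives every remaining person a large load at time 5. Each of these people, and $s^*$ itself, is uninfected at time 6 with probability at most $6(1-\phi(H))$. This proves the upper bound. ∎

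### Proof of Lemma 2

Define $M$ sets of literals, called *conflicts*. For each variable take its two literals, and for each clause take the negations of its literals. A set of literals containing no conflict has at most $r$ members. Those with exactly $r$ members are the satisfying assignments.

Build a layered network with $V_0=\{s_0,s_1,\dots,s_n\}$. Let $V_1$ be the $2r$ literals and $V_2$ the conflicts. The nonzero weights are:

- $1-\delta$ from $s_0$ to every literal;
- $1$ from $s_i$ to the literal $y_i$, for $i\ge1$;
- $1/|C|$ from each literal of a conflict $C$ to $C$;
- $1$ from every conflict to $v^+$.

Give $s_0$ price 0 and every other $s_i$ price $\eta$, and apply Lemma 1 with $H=1$. Then $N\le4M+6$, and (a) follows at once. Sets covered by Lemma 1(a) cost at least $1\ge\lambda$, so it remains to bound esc.

The node $v^+$ escapes exactly when no conflict node is active. Hence

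$$\mathrm{esc}=\mathbb E\prod_C\Big(1-\frac{|A_1\cap C|}{|C|}\Big).$$

The product is 0 if $A_1$ contains a conflict, and at least $3^{-M}$ otherwise.

For (b), let $A$ be the set of true literals of a satisfying assignment with $y_i=1$ for all $i\in J(S)$. If $s_0\in S$, then $\Pr[A_1=A]\ge\delta^r(1-\delta)^r\ge\delta^r2^{-M}$, so $\mathrm{esc}\ge\lambda$. If $s_0\notin S$, then $A_1\subseteq A$ surely, so $\mathrm{esc}\ge3^{-M}\ge\lambda$.

For (c), take $S=\{s^*,s_0\}\cup\{s_i:i\in J\}$. Then $A_1$ contains $y_i$ for all $i\in J$. Since $J$ blocks $\psi$, escape requires $|A_1|\le r-1$, so some $r+1$ literals are inactive. A union bound gives $\mathrm{esc}\le4^r\delta^{r+1}\le\lambda/R$. Lemma 1(b) finishes the proof. ∎

### Proof of Theorem 1

Given a 3CNF formula $\psi_0$, form $\psi$ by adding a new guard $y_1$ and the clause $\neg y_1$. The set $\{1\}$ always blocks $\psi$. The empty set blocks $\psi$ exactly when $\psi_0$ is unsatisfiable.

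Put $F=2^{N^c}$, and apply Lemma 2 with $R=9F^2$ and $\eta=\lambda/(3F)$. All numbers have polynomially many bits.

- If $\psi_0$ is unsatisfiable, then $\mathrm{OPT}\le\lambda/(9F^2)$. Every set containing $s_1$ costs at least $\lambda/(3F)>F\cdot\mathrm{OPT}$.
- If $\psi_0$ is satisfiable, then $\mathrm{OPT}\le2\lambda/(3F)$. Every set omitting $s_1$ costs at least $\lambda>F\cdot\mathrm{OPT}$.

So an $F$-approximate solution contains $s_1$ if and only if $\psi_0$ is satisfiable. The instance has length $O(N^{c+2})$, and taking $c$ large gives the statement about $|\mathcal I|$. ∎

### Proof of Lemma 3

We use the expanders of Guruswami, Umans, and Vadhan (2009), with expansion half the degree. Fix $\varepsilon>0$. For any $K\le Q$, there is a bipartite graph with $Q$ left vertices and the following properties:

- the left degree is $D=O(\log Q\log K)^{1+1/\varepsilon}$;
- there are $n\le D^2K^{1+\varepsilon}$ right vertices;
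- every set $Z$ of at most $K$ left vertices has neighborhood size $|\Gamma(Z)|\ge D|Z|/2$;
- a specified neighbor of a left vertex is computable in time polynomial in $\log Q$.

We reduce from deciding $\exists x\,\forall u\ \chi(x,u)$ for a Boolean formula $\chi$. By padding, assume that $x\in\{0,1\}^s$, where $s$ is large and at least the size of $\chi$. Let the left vertices be the binary strings of length at most $s$. Put $K=s^c$, for a constant $c$ chosen below. Since $\log K\le s+1$, we have $D\le s^{O(1)}$. Here and below, the exponents $O(1)$ depend on $\varepsilon$ but not on $c$. There is one guard for each right vertex.

A *certificate* for $y\in\{0,1\}^n$ is a list $z_1,\dots,z_K$ of left vertices, each with a witness, satisfying two conditions.

1. Let $[l_j,h_j]$ be the interval of $s$-bit integers with prefix $z_j$. Then $l_1=0$, $h_K=2^s-1$, and $l_{j+1}\le h_j+1$ for all $j<K$. In particular, every $x\in\{0,1\}^s$ has a prefix in the list.
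2. The witness for $z_j$ is either a neighbor $i_j\in\Gamma(z_j)$ with $y_{i_j}=0$ or, if $|z_j|=s$, a string $u_j$ with $\chi(z_j,u_j)$ false.

A circuit of size $(n+K)s^{O(1)}$ checks a certificate. Apart from the tests $y_{i_j}=0$, each $j$ needs $s^{O(1)}$ gates. To perform all these tests together, sort the records $(i,y_i)$ and $(i_j,0)$ with a sorting network (Batcher 1968). Use the dummy record $(0,0)$ for witnesses of the second kind. Then check that adjacent records with equal index have equal bits.

Let $\psi$ be the standard CNF encoding of the statement that this circuit accepts. Its size satisfies $K\le M\le K^{1+\varepsilon}s^{O(1)}$.

Suppose that $x$ satisfies $\forall u\,\chi(x,u)$. Let $J$ be the union of $\Gamma(z)$ over all prefixes $z$ of $x$, so $|J|\le k:=(s+1)D$. If $y_i=1$ for all $i\in J$, then no prefix of $x$ has a witness. Hence $J$ blocks $\psi$.

Now suppose that no such $x$ exists, and let $|J|<K/2$. Call $z$ *alive* if $\Gamma(z)\subseteq J$. By expansion, fewer than $K$ strings are alive. Grow a binary tree from the empty string, giving two children to every alive node of length less than $s$. This tree has at most $K$ leaves.

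Let $y$ be the indicator vector of $J$. Each leaf is either not alive or has length $s$, so it has a witness. Listing the leaves in order and repeating the last one gives a certificate. Hence $J$ does not block $\psi$.

Put $G=\lfloor(K/2-1)/k\rfloor$. Then $G\ge K/s^{O(1)}$, while $M^{1-\varepsilon}\le K^{1-\varepsilon^2}s^{O(1)}$. For large enough $c$ we get $G\ge M^{1-\varepsilon}$. ∎

### Proof of Theorem 2

Apply Lemma 3 with $\varepsilon/2$, and then Lemma 2 with $R=G$ and $\eta=\lambda/(kG)$. If a set of size at most $k$ blocks $\psi$, then $\mathrm{OPT}\le2\lambda/G$.

Conversely, suppose $\mathrm{cost}(S)<\lambda$. By Lemma 2(a) and (b), the set $J(S)$ blocks $\psi$ and has size less than $kG$. So $\mathrm{OPT}\ge\lambda$ in the second case of Lemma 3. The gap $G/2$ exceeds $N^{1-\varepsilon}$ for large $M$, which proves the first statement.

Given an approximate solution $S$, one NP query tests whether $J(S)$ is a blocking set of size at most $kG$. This distinguishes the two cases. An algorithm as in the theorem would therefore give $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The implication $\mathrm{NP}\subseteq\mathrm{BPP}\Rightarrow\mathrm{PH}\subseteq\mathrm{BPP}$ (Zachos 1988) relativizes, so $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. ∎

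### Proof of Theorem 3

Order the candidate sources $v_1,v_2,\dots$ by increasing $f(v_i)$, and let $S_j=\{v_1,\dots,v_j\}$. Let $S^*$ be optimal and let $v_j$ be its last member, with $j=0$ if $S^*=\emptyset$. Then $g(S_j)\ge g(S^*)$, and

$$f(S_j)\le\sum_{i\le j}f(v_i)\le Nf(S^*).$$

So some prefix costs at most $N\cdot\mathrm{OPT}$. To find one we need estimates of the values $f(v_i)$ and $\mathrm{cost}(S_j)$.

Each infection history has a rational probability computable in polynomial time. These probabilities have a common denominator of polynomially many bits. So, after scaling, $f$ and cost are #P functions. Any #P function can be approximated within a factor $1\pm\varepsilon$ in randomized polynomial time with an NP oracle (Stockmeyer 1983). Sorting and selecting by such estimates, with $\varepsilon$ rescaled, proves (a).

For (b), use simulation to estimate each $f(v_i)$ within $\varepsilon/(4N)$ and each prefix cost within $\varepsilon/4$. Sorting and selecting then each lose at most $\varepsilon/2$.

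For (c), return $S_0=\{v:f(v)=0\}$. To test whether $f(v)=0$, run the history in which every infection of positive probability occurs. This history has positive probability and dominates all other possible histories. We have $f(S_0)=0$, and every set of cost zero lies in $S_0$. So $\mathrm{OPT}=0$ implies $\mathrm{cost}(S_0)=0$. Otherwise the common denominator gives $\mathrm{OPT}\ge2^{-|\mathcal I|^{O(1)}}$, while $\mathrm{cost}(S_0)\le N$. ∎

### Proof of Theorem 4

Take a bipartite graph with sides $U,U'$ and $a$ vertices. Let $\zeta\in[2^{-a},1]$ be the fraction of vertex sets that are independent. Then

$$\zeta=2^{-|U|}\sum_{A\subseteq U}2^{-|\Gamma(A)|}.$$

Let $\xi\in(0,1]$ and $\theta\in[2^{-a-2},1]$ be rational. We show how to compare $\zeta$ with $\theta$ up to a factor $1+\xi$.

Place $\ell$ disjoint copies of the graph between $V_1$ and $V_2$, with edge weights $\infty$. Let $V_0=\{s_0,s_1\}$. Use weight $\ln2$ from $s_0$ to each copy of a vertex of $U$, and from each copy of a vertex of $U'$ to $v^+$. Join $s_1$ to $v^+$ by a separate path of weights $\infty$.

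Then $\mathrm{esc}(\emptyset)=1$ and $\mathrm{esc}(\{s_0\})=\zeta^\ell$, while $\mathrm{esc}=0$ whenever $s_1$ is active. Give $s_0$ price 0 and $s_1$ price $\theta^\ell$.

Replace $\infty$ by $H$, and replace $\ln2$ by a rational within $e^{-H}$ of it. Each activation probability changes by at most $Ne^{-H}$, so esc changes by at most $N^2e^{-H}$. Apply Lemma 1, with $N=\ell a+9$. Choose $H=O(a\ell)$ so that the total error $(N^2+6N)e^{-H}$ is at most $2^{-(a+2)\ell}/4$. Since $u/2\le\phi(u)\le u$ on $[0,1]$:

- sets containing $s_1$ cost at least $\theta^\ell/4$;
- sets omitting $s_1$ cost at least $\zeta^\ell/2$;
- $\mathrm{OPT}\le2\min(\theta,\zeta)^\ell$.

Choose $\ell=(2a/\xi)^{O(1/\varepsilon)}$ with $(1+\xi)^\ell>8\cdot2^{N^{1-\varepsilon}}$. An approximate solution must then contain $s_1$ if $\zeta\ge(1+\xi)\theta$, and must omit it if $\theta\ge(1+\xi)\zeta$.

Run this test for all powers $\theta$ of $1/(1+\xi)$ in the allowed range, amplifying success by majority vote. The largest $\theta$ for which $s_1$ is chosen lies within a factor $(1+\xi)^2$ of $\zeta$. This is an FPRAS for #BIS. ∎

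### Proofs of Theorems 5(a) and 6(a)

If $f$ is monotone and submodular and $\kappa_f(S^*)\le\kappa$, then every $A\subseteq S^*$ satisfies

$$f(S^*)-f(A)\ge\sum_{v\in S^*\setminus A}f(v\mid S^*\setminus\{v\})\ge(1-\kappa)\sum_{v\in S^*\setminus A}f(v).\tag{1}$$

Theorem 6(a) follows by applying (1) to $f'$ with $A=\emptyset$ and using $g(S^*)\le\sum_{v\in S^*}g(v)$.

For Theorem 5(a), let $\Lambda=1/(1-\kappa)$. Take a small constant $\eta>0$ and put $r=\lceil m\Lambda/\eta^2\rceil$. The algorithm tries every feasible set $A$ of size at most $r$, extends it as below, and returns the best result.

Put $B_t=k_t-f_t(A)$. Call $v\notin A$ *small* if $f_t(v)\le\eta B_t$ for all $t$. For small $v$, put $a_t(v)=f_t(v)/B_t$, with $0/0=0$, and extend $a_t$ additively to sets. Define

$$\Phi(R)=\sqrt\eta\,\ln\sum_te^{a_t(R)/\sqrt\eta},\qquad\Delta(v)=\Phi(R\cup\{v\})-\Phi(R).$$

Start with $R=\emptyset$. While $\Phi(R)\le b-\eta$ and an unused small element remains, add one that maximizes $g(v\mid A\cup R)/\Delta(v)$. Elements with $\Delta(v)=0$ are taken first. Output $A\cup R$.

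We have $\Phi(\emptyset)=\sqrt\eta\ln m\le b$ and $\Delta(v)\le\eta$. So at the end $a_t(R)\le\Phi(R)\le b$, and $f_t(A\cup R)\le f_t(A)+bB_t\le bk_t$.

If $|S^*|\le r$, the enumeration finds $S^*$. Otherwise let $A$ be the first $r$ elements when $S^*$ is ordered greedily for $g$. Each remaining $v\in S^*$ has $g(v\mid A)\le g(S^*)/r$. By (1), at most $m\Lambda/\eta$ of them are not small. The set $O$ of small elements of $S^*\setminus A$ therefore satisfies

$$g(A\cup O)\ge(1-\eta)g(S^*),\qquad a_t(O)\le\Lambda\ \text{ for all }t.$$

At any step, let $(p_t)$ be the probability vector proportional to $e^{a_t(R)/\sqrt\eta}$. Using $\ln u\le u-1$, and $e^u-1\le u+u^2$ on $[0,1]$, we get

$$\Delta(v)\le(1+\sqrt\eta)\sum_tp_ta_t(v).$$

Thus $\sum_{v\in O\setminus R}\Delta(v)\le\Lambda':=(1+\sqrt\eta)\Lambda$. By submodularity, the chosen element $v$ removes at least a $\Delta(v)/\Lambda'$ fraction of the deficit $g(A\cup O)-g(A\cup R)$.

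If all small elements are added, no deficit remains. Otherwise the increments $\Delta$ sum to at least $b-\eta-\sqrt\eta\ln m$. In both cases

$$g(A\cup R)\ge(1-\eta)\Big(1-e^{-(b-\eta-\sqrt\eta\ln m)/\Lambda'}\Big)g(S^*).$$

The factor tends to $1-e^{-b(1-\kappa)}$ as $\eta\to0$. ∎

### Proofs of Theorems 5(b) and 6(b)

We first build weighted coverage functions, for rational $\kappa$, and then realize them in the model.

A Label Cover instance has a biregular bipartite graph with sides $X,Y$, alphabets $\Sigma_X,\Sigma_Y$, and a map $\varpi_{x,y}:\Sigma_X\to\Sigma_Y$ on each edge. A labeling satisfies an edge if the map sends the label of $x$ to the label of $y$. For every $\delta>0$ there are constant alphabet sizes for which it is NP-hard to distinguish two cases (Arora et al. 1998; Raz 1998; Feige 1998):

- YES: some labeling satisfies every edge;
- NO: no labeling satisfies more than a $\delta$ fraction of the edges.

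**The cost function.** Fix integers $h,t\ge2$ and let $W=X^t$. The sources are the pairs $(w,\sigma)\in W\times\Sigma_X^t$.

A *test* is a tuple $e=(j,y,w_1,\dots,w_h)$ with $j\in[t]$, $y\in Y$ and $w_i\in W$, in which every $w_i[j]$ is adjacent to $y$. In a uniformly random test, each $w_i$ is uniform on $W$, and the $w_i$ are independent given $(j,y)$. Define the answer sets and the cost by

$$Ans_i(e,S)=\{\varpi_{w_i[j],y}(\sigma[j]):(w_i,\sigma)\in S\},\qquad r_e(S)=\Big|\bigcup_iAns_i(e,S)\Big|,$$

$$f_0(S)=\frac{|W|}h\,\mathbb E_e\,r_e(S),\qquad f(S)=(1-\kappa)|S|+\kappa f_0(S).$$

Both are coverage functions with polynomially many elements, and $f_0(S)\le f(S)\le|S|$. Each source has private elements of total weight $1-\kappa$. So $f$ has total curvature at most $\kappa$.

In the YES case, choose one source for each $w$ according to the satisfying labeling, and call this set $S^*$. All answers in each test agree, so

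$$f(S^*)\le k:=(1-\kappa+1/h)|W|.$$

In the NO case, consider a set with at most one source for each $w$. We claim that for $i\ne i'$,

$$\Pr_e[Ans_i\cap Ans_{i'}\ne\emptyset]\le\delta.\tag{2}$$

Condition on $j$ and on all coordinates of $w_i$ and $w_{i'}$ other than the $j$th. The two positions then define two partial labelings of $X$, which we extend arbitrarily. Label each $y$ by projecting the second labeling from a random neighbor. Together with the first labeling, this satisfies an expected fraction of edges at least the conditional probability of agreement. This proves (2).

**The ratio problem.** Let $g(S)$ be the number of $w\in W$ that occur in $S$. In the YES case, $g(S^*)/f(S^*)\ge1/(1-\kappa+1/h)$.

In the NO case, take any nonempty $S$. Keeping one source for each occurring $w$ preserves $g$ and does not increase $f$, so assume that this has been done. Let $F$ be the indicator of the occurring $w$, and let $\mu=\mathbb EF=g(S)/|W|$. By conditional independence and Jensen's inequality,

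$$\mathbb E[F(w_1)F(w_2)]\le\mu^2+\frac1t\sum_j\mathrm{Var}\big(\mathbb E[F\mid w[j]]\big)\le\mu^2+\frac\mu t.$$

The last step holds because the functions $\mathbb E[F\mid w[j]]-\mu$ are projections of $F-\mu$ onto mutually orthogonal subspaces.

Together with (2), this shows that two given positions agree with probability at most

$$\min(\delta,\mu^2+\mu/t)\le\mu(\sqrt\delta+1/t).$$

Hence $\mathbb E\,r_e\ge h\mu-h^2\mu(\sqrt\delta+1/t)$, and so

$$f(S)\ge f_0(S)\ge\big(1-h(\sqrt\delta+1/t)\big)g(S).$$

Choose $h$ large, and then $t$ large and $\delta$ small. The YES optimum is at least a quantity arbitrarily close to $1/(1-\kappa)$. The NO optimum is at most a quantity arbitrarily close to 1. This is the gap needed for Theorem 6(b).

**The budgeted problem.** Use the budget $k$. For a uniformly random map $\omega:\Sigma_Y\to[h]$, put

$$g(S)=\Pr_{e,\omega}\big[\text{for some }i,\text{ some }\beta\in Ans_i(e,S)\text{ has }\omega(\beta)=i\big].$$

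This is again a coverage function with polynomially many elements. In the YES case, $g(S^*)=1$.

In the NO case, let $f(S)\le bk$. Then $|S|\le C|W|$ with $C=2b/(1-\kappa)$. Fix an integer $\ell$. By Markov's inequality, some $w_i$ in the test has more than $\ell$ sources with probability at most $hC/\ell$.

For each $w$ with between 1 and $\ell$ sources, keep one of them at random, and apply (2). It follows that the answer sets of $S$ fail to be pairwise disjoint with probability at most $hC/\ell+h^2\ell^2\delta$.

When they are pairwise disjoint, the event defining $g$ has probability $1-(1-1/h)^{r_e}$ over $\omega$. This is concave and increasing in $r_e$, and $\mathbb E\,r_e=hf_0(S)/|W|\le hb(1-\kappa+1/h)$. Therefore

$$g(S)\le1-(1-1/h)^{hb(1-\kappa+1/h)}+hC/\ell+h^2\ell^2\delta.$$

Choose $h$ large, then $\ell$ large, then $\delta$ small. The bound approaches $1-e^{-b(1-\kappa)}$. This is the gap needed for Theorem 5(b).

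**Realization.** Scale $f$ and $g$ to have polynomially bounded integer weights, scaling $k$ with $f$. Create one patient for each unit of weight. The patients of $g$ are positive and those of $f$ are negative.

Only the candidate sources are present at time 0. The patients are admitted at time 1, and each meets the candidates that cover it. The candidates are then discharged, and infections are observed at time 3. Use $\rho=1/(2N)$ in both directions on every edge, and $\pi=4NH$.

A chosen source has load at least $1/2$ at time 1. So a covered patient has load at least $H/\pi$ at time 2 and is infected with probability at least $\phi(H)$. An uncovered patient is never infected.

With the truncated linear response and $H=1$, this realizes $f$ and $g$ exactly. With the exponential response, the realized values lie between $1-e^{-H}$ times the intended values and the intended values. They are computable to any precision, because the sources' loads at time 1 are independent and $e^{-u}$ factors over them.

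Finally, run the construction with a rational $\kappa'$ slightly below the given $\kappa$, and take $H$ large enough that $(1-\kappa')\phi(H)\ge1-\kappa$. The private patients then ensure total curvature at most $\kappa$. For the budgeted problem, apply the NO bound with $b/\phi(H)$ in place of $b$. Both gaps are continuous in these parameters, so the loss can be absorbed into $\varepsilon$. ∎
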